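# The Exact Minimax Power for Testing a High-Dimensional Mediation Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of the overall mediation effect when there are $p$ mediators, at most $s$ of them affect the outcome, and the exposure–mediator coefficients are unrestricted. Lin, Guo, Sun and Lin obtained a valid test for $q$ exposures under $qs\log p=o(\sqrt n)$. For Gaussian errors with unknown covariance and fixed $q$, we construct a test that is valid over the whole composite null whenever $s\to\infty$ and $s\log p=o(n)$. If $s=p^{o(1)}$, it attains the minimax power, constants included. This power is an explicit noncentral chi-square probability, in which the unknown support costs a bias of exactly determined radius. Near the degenerate null, the detection threshold is $2s\log p/n$ in standardized units. A second test runs in polynomial time, allows subGaussian errors, approximate sparsity and $q=o(n/\log^3n)$, and attains the minimax rate for fixed $q$.

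## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through intermediate variables [1]. In genomic and imaging studies, these variables far outnumber the subjects. We observe i.i.d. exposures $A_i\in\mathbb R^q$, mediators $M_i\in\mathbb R^p$ and outcomes $Y_i\in\mathbb R$ from the linear structural equation model (LSEM)

$$M_i=\beta_AA_i+E_i,\qquad Y_i=\theta_A^\top A_i+\theta_M^\top M_i+Z_i,\qquad i=1,\dots,n.\tag{1}$$

The mediation effect is $\gamma=\beta_A^\top\theta_M$, and the problem is to test

$$\mathrm H_0:\gamma=0\quad\text{against}\quad \mathrm H_a:\gamma\ne0.\tag{2}$$

The vector $\theta_M$ has sparsity $s$, while $\beta_A$ may be dense.

The tests in [2, 3] restrict $\beta_A$ and exclude the degenerate null $\beta_A=0$, $\theta_M=0$. Lin, Guo, Sun and Lin [4, Theorem 3] cover both dense $\beta_A$ and the degenerate null. Their theorem, which is our starting point, has three limitations.

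- It requires $qs\log(p+q)=o(\sqrt n)$.
- It places the eigenvalues of the covariance of $(A_i,M_i)$ in $[c_0,C_0]$, which forces $\|\beta_A\|_2^2\le C_0/c_0$.
- Its power bound involves the norm-subGaussian parameter $\sigma$ of $E_i$, and $4\sigma^2\ge\mathbb E\|E_i\|_2^2\ge c_0p$. High power is therefore guaranteed only for $\|\gamma\|_\infty\gtrsim n^{-1/2}+\sqrt{p\log(pn)}/n$.

More recently, Bo, Ghassami and Mukherjee [5] obtained root-$n$ asymptotic normality for a binary exposure with covariates and interactions. Lahiry, Mukherjee and Sur [6] treated non-sparse models with $p\asymp n$ and known error covariance. We know of no minimax theory for (2) under sparsity.

Optimal orders are known for neighbouring problems. A single regression coefficient has rate $n^{-1/2}+s\log p/n$ [7, 8]. Inner products of two sparse regression vectors are treated in [9], and linear functionals with a known loading in [10]. These results leave constant or logarithmic factors undetermined. They therefore do not give the best power once the bias is comparable to the standard error. Sharper theory is available for convex parameter sets [11, 12], but the set of sparse vectors is not convex.

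Our main result determines the best power for (2). Standardize the exposures and the outcome noise, and let $R$ and $T$ bound the norms of $\beta_A$ and $\theta_M$ specified in Section 3.2. Put

$$v=\sqrt{\frac{R^2+T^2}{n}},\qquad b=\sqrt{1+R^2}\,\frac{s\log p}{n}.\tag{3}$$

For Gaussian errors and $s=p^{o(1)}$, the minimax power equals that of a single observation from $N(\gamma+\mu,v^2I_q)$ with an unknown bias satisfying $\|\mu\|_2\le b$. This holds throughout $1\ll s\ll n/\log p$, with $R$ and $T$ allowed to vanish or diverge. The test does not use $R$, $T$ or the covariance of the mediators. Table 1 compares the results.

**Table 1.** Detectable effects are shown for fixed $q$ and bounded $R,T$.

| Test | Growth condition | Unbounded $\beta_A$ | Detectable effect | Optimality | Polynomial time |
|---|---|---|---|---|---|
| [4] | $qs\log p\ll\sqrt n$ | No | $n^{-1/2}+\sqrt{p\log(pn)}/n$ | Not studied | Yes |
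| Theorem 3 | $s\log p\ll n$, fixed $q$ | Yes | $(R+T)/\sqrt n+s\log p/n$ | Exact power | No |
| Theorem 4 | $s\log p+q\log^3n\ll n$ | Yes | $(R+T)/\sqrt n+s\log p/n$ | Rate | Yes |

Several ingredients are borrowed. Balancing weights come from [13, 14] and were used for mediation in [5]. Selecting variables for their relation to both outcome and exposure is the idea of [15], the penalty $2\log p$ is from [16], and bias-aware critical values are from [11, 12]. The lower bound hides a sparse perturbation, as in [7, 17], up to the detection boundary of [18, 19].

The new ingredients are a joint selection criterion whose bias has radius $b$, a counting lemma that removes the covariance of the mediators from the constant, and a stability argument that makes the bias asymptotically independent of the noise.

Section 2 constructs the tests, Section 3 states the theory, and Section 4 lists what remains open. Proofs are in the appendices.

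**Notation.** We write $\beta=\beta_A$, $\theta=\theta_M$, $\Sigma_A=\mathrm{Var}(A_i)$, $\Sigma=\mathrm{Var}(E_i)$, $\sigma_Z^2=\mathrm{Var}(Z_i)$, $\sigma_E^2=\theta^\top\Sigma\theta$ and $L=s\log p$. The symbol $\|\cdot\|_2$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For $m\neq2$, $\|\cdot\|_m$ is the entrywise $\ell_m$ norm. Also $\|d\|_\Sigma^2=d^\top\Sigma d$. "W.h.p." means with probability tending to one.

## 2 Testing the Mediation Effect

### 2.1 Estimation via Balancing and Joint Selection

Stack the observations as rows of $A,M,Y,E,Z$. Let $\tilde M,\tilde Y,\tilde Z$ be the residuals of $M,Y,Z$ after projection on the columns of $A$. Put

$$a=A(A^\top A)^{-1},\qquad \hat\beta=M^\top a,\qquad \Gamma=n^{-1}\tilde M^\top\tilde M .$$

Neither $\tilde M$ nor $\Gamma$ depends on $\beta$. For weights $U\in\mathbb R^{n\times q}$ with $A^\top U=0$, call $B(U)=\hat\beta-\tilde M^\top U$ the imbalance. For any estimator $\check\theta$,

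$$U^\top Y+B(U)^\top\check\theta-\gamma=a^\top E\theta+U^\top Z+B(U)^\top(\check\theta-\theta).\tag{4}$$

To estimate variances, we use the square-root Lasso [20, 21] with a large constant $K$:

$$\hat\theta\in\arg\min_d\Big\{n^{-1/2}\|\tilde Y-\tilde Md\|_2+K\sqrt{\log p/n}\,\|d\|_1\Big\}.$$

Set $\hat\sigma_Z=n^{-1/2}\|\tilde Y-\tilde M\hat\theta\|_2$ and $\hat\sigma_E=\|\hat\theta\|_\Gamma$.

**Measuring imbalance.** Fix $\epsilon\in(0,1/100]$ and let $\bar s=\lceil s/\epsilon^2\rceil$. Let $\Gamma_S^-$ be $\Gamma_{SS}^{-1}$ padded with zeros to size $p\times p$. For a matrix $X$ with $p$ rows, put $F_S(X)=X^\top\Gamma_S^-X$. This increases with $S$ in the semidefinite order. Define a norm by

$$\|X\|_*^2=\max_{S'\subset S,\ |S|\le2\bar s}\frac{\operatorname{tr}\{F_S(X)-F_{S'}(X)\}}{2(|S\setminus S'|+\epsilon^4s)\log p}.\tag{5}$$

For $X\in\mathbb R^{p\times q}$, let $w(X)=\mathbb E_G\|(G,X)\|_*$, where the additional column $G$ has law $N(0,\Gamma)$. The function $w$ is convex and even. Let $N$ be the gauge of $\{w\le1+\epsilon\}$, that is,

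$$N(X)=\inf\{h>0:w(X/h)\le1+\epsilon\}.$$

If a required inverse does not exist, or if $w(0)>1+\epsilon/2$, the test will accept.

**Weights.** Let $m=\log p$. Over $U_1,U_2\in\mathbb R^{n\times q}$ with $A^\top U_1=A^\top U_2=0$, and over $Q\in\mathbb R^{p\times q}$, minimize

$$\max\big\{\|U_1\|_2^2,\ N(B(U_1+U_2)-Q)^2-\|a\|_2^2\big\}+\epsilon\|U_1\|_F^2+\sqrt s\,\big(\|U_2\|_F^2+\|Q\|_m^2/m\big).\tag{6}$$

The first term trades variance against imbalance, and the others make the solution stable. The program is convex and coercive, and its solution is unique in $(U_1,U_2)$. Put

$$\hat U=U_1+U_2,\qquad \hat B=B(\hat U),\qquad \hat h=\max\{\|a\|_2,N(\hat B)\},\qquad \hat X=\hat B/\hat h .$$

**Joint selection.** For a symmetric matrix $F$ of order $q+1$, write its first column as $(F_{00},\psi(F)^\top)^\top$. If $F\succeq0$, then

$$\|\psi(F)\|_2\le\{F_{00}(\operatorname{tr}F-F_{00})\}^{1/2}\le\tfrac12\operatorname{tr}F.\tag{7}$$

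For $\tau\in[-\epsilon/q,\epsilon/q]^q$, let $\operatorname{tr}_\tau F=\operatorname{tr}F+2\tau^\top\psi(F)$. By (7), $|\operatorname{tr}_\tau F-\operatorname{tr}F|\le\epsilon\operatorname{tr}F$ for $F\succeq0$. With

$$\mathcal Y=(n^{-1/2}\tilde M^\top Y,\ \hat\sigma_Z\hat X),\qquad \hat\lambda=2(1+8\epsilon)\hat\sigma_Z^2\log p,$$

select

$$\hat S_\tau\in\arg\max_{|S|\le\bar s}\{\operatorname{tr}_\tau F_S(\mathcal Y)-\hat\lambda|S|\},\tag{8}$$

breaking ties by a fixed order. Let $\bar\theta$ be the average, over $\tau$ uniform in the cube, of the least-squares estimators $n^{-1}\Gamma_{\hat S_\tau}^-\tilde M^\top Y$. Our estimator is

$$\hat\gamma=\hat U^\top Y+\hat B^\top\bar\theta .$$

Orthogonal mediators explain the choice (8). An omitted mediator with standardized effect $y$ and imbalance $x$ has $y^2+\|x\|_2^2$ at most about $2\log p$. Its contribution $|y|\,\|x\|_2$ to the bias is then at most about $\log p$.

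### 2.2 Test Procedure

Let $\xi\sim N(0,I_q)$, and let $c_\alpha(v,b)$ be the $(1-\alpha)$-quantile of $\|be_1+v\xi\|_2$, where $e_1$ is the first coordinate vector. Put

$$\hat V=\hat\sigma_E^2a^\top a+\hat\sigma_Z^2\hat U^\top\hat U,\qquad \hat v^2=\|\hat V\|_2,\qquad \hat b=(1+20\epsilon)\hat\sigma_Z\hat hL/\sqrt n .$$

With an independent $\xi'\sim N(0,I_q)$, the test is

$$\phi_\alpha=\mathbb I\Big\{\big\|\hat\gamma+(\hat v^2I_q-\hat V)^{1/2}\xi'\big\|_2>(1+\epsilon)c_\alpha(\hat v,\hat b)\Big\}.$$

The added term makes the noise spherical. It vanishes when $q=1$.

### 2.3 A Polynomial-Time Test

Let $a_j$ and $\hat\beta_j$ be the $j$th columns of $a$ and $\hat\beta$. Let $(\hat u_j,\hat r_j)$ minimize $r$ subject to

$$A^\top u=0,\quad \|u\|_2\le r,\quad \|u\|_\infty\le \frac{r\log n}{\sqrt n},\quad \|\hat\beta_j-\tilde M^\top u\|_\infty\le K_1\sqrt{\log p}\,(\|a_j\|_2+r).\tag{9}$$

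This is a second-order cone program. The term $\|a_j\|_2$ lets the weights leave the estimation noise in $\hat\beta_j$ unbalanced, which removes the factor $\sqrt p$ of [4].

Put $\tilde\gamma_j=\hat u_j^\top Y+(\hat\beta_j-\tilde M^\top\hat u_j)^\top\hat\theta$. The test $\tilde\phi_\alpha$ rejects if, for some $j$,

$$|\tilde\gamma_j|>(\hat\sigma_E\|a_j\|_2+\hat\sigma_Z\hat r_j)\sqrt{3\log(4q/\alpha)}+K_2\hat\sigma_Z(\|a_j\|_2+\hat r_j)L/\sqrt n.\tag{10}$$

## 3 Theoretical Results

### 3.1 Assumptions

Fix $0<c_0<1<C_0$, $\zeta>0$ and $\alpha\in(0,1)$. We call a random vector $X$ subGaussian if $\mathbb Ee^{u^\top X}\le e^{C_0\|u\|_2^2/2}$ for all $u$. In particular, $X$ is centered.

**(A1)** The triples $(A_i,E_i,Z_i)$ are i.i.d., with $\mathrm{Var}(E_i\mid A_i)=\Sigma$ and $\mathrm{Var}(Z_i\mid A_i,E_i)=\sigma_Z^2>0$. The eigenvalues of $\Sigma_A$ lie in $[c_0,C_0]$, $\Sigma\succeq c_0I$, and $\max_k\Sigma_{kk}\le C_0$. The following are subGaussian: $\Sigma_A^{-1/2}A_i$; $\Sigma^{-1/2}E_i$ given $A_i$; and $Z_i/\sigma_Z$ given $(A_i,E_i)$.

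**(A2)** We have $p\to\infty$, $q\le p^\zeta$ and $L+q\log^3n=o(n)$, with $s$ a positive integer. For $\lambda_0=\sqrt{2\log(p+q)/n}$,
$$\sum_k\min\{|\theta_k|/(\sigma_Z\lambda_0),1\}\le s.$$

**(A3)** The number $q$ is fixed, $s\to\infty$, $\theta$ has at most $s$ nonzero entries, and $\Sigma\preceq C_0I$. The variables $A_i,E_i,Z_i$ are independent, and $E_i$ and $Z_i$ are Gaussian.

Nothing is assumed about $\beta_A$ or $\theta_A$, and the exposures may be discrete. Unlike [4], we impose the tail bounds on the errors conditionally. This makes no difference when the errors are independent of the regressors. Only the exact theory uses (A3), so Theorem 4 also covers compound-symmetric $\Sigma$.

All asymptotic statements are uniform over the laws satisfying the stated assumptions. The constant $K$ is taken sufficiently large in terms of $c_0,C_0,\zeta$. The next proposition is standard, and we prove it for completeness.

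**Proposition 1.** *Assume (A1) and (A2).*

1. *We have $\|n^{-1}A^\top A-\Sigma_A\|_2=o_P(1)$. For each fixed $C'$, $\|d\|_\Gamma=(1+o_P(1))\|d\|_\Sigma$ uniformly over $d=\theta$ and all $d$ with $\|d\|_1\le C'\sqrt s\|d\|_2$.*
2. *We have $\hat\sigma_Z/\sigma_Z=1+o_P(1)$ and, w.h.p.,*
$$\|\hat\theta-\theta\|_1\le C\sigma_Zs\sqrt{\log p/n},\qquad |\hat\sigma_E-\sigma_E|\le o_P(1)\sigma_E+C\sigma_Z\sqrt{L/n}.$$

### 3.2 Validity, Power and Optimality

We first describe the distribution of $\hat\gamma$. Let $R=\|\Sigma^{-1/2}\beta\|_2$ and $\nu=\|\Sigma_A^{-1}\|_2$.

**Theorem 2.** *Assume (A1)–(A3). There are a $\sigma$-field $\mathcal F$ and $\mathcal F$-measurable $\mu,V^\circ,b^\circ$ such that*

$$\hat\gamma-\gamma=W+\mu+o_P(b^\circ),\qquad W\mid\mathcal F\sim N(0,V^\circ),\qquad \|\mu\|_2\le b^\circ .$$

*With $v^\circ=\|V^\circ\|_2^{1/2}$, we have $\hat b/b^\circ=1+o_P(1)$ and $\|\hat V-V^\circ\|_2=o_P\{(v^\circ+b^\circ)^2\}$. Moreover, w.h.p.,*

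$$v^\circ\le(1+q\epsilon)\sqrt{\frac{\sigma_E^2\nu+\sigma_Z^2(R^2+L/n)}{n}},\qquad b^\circ\le(1+q\epsilon)(1+20\epsilon)\,\sigma_Z\sqrt{\nu+R^2}\,\frac Ln .\tag{11}$$

Let $\mathcal H_0$ consist of all laws satisfying (A1)–(A3) with $\gamma=0$. Take any sequences $R_n,T_n$ with $\min(R_n,T_n)\gg\sqrt{L/n}$. Let $\mathcal H_1(\rho)$ consist of the laws satisfying (A1)–(A3) and

$$\|\gamma\|_2\ge\rho,\qquad R\le R_n,\qquad \sigma_E\le T_n,\qquad \sigma_Z\le1,\qquad \Sigma_A\succeq I_q .$$

The last two conditions fix the units. Define $v_n,b_n$ by (3) with $(R_n,T_n)$, and put

$$\Pi_\alpha(\rho;v,b)=\mathbb P\big\{\|\max(\rho-b,b)\,e_1+v\xi\|_2>c_\alpha(v,b)\big\}.$$

Finally, let $\varrho(\kappa)=(1-\sqrt\kappa)^2$ for $0\le\kappa\le1/4$, and $\varrho(\kappa)=1/2-\kappa$ for $1/4<\kappa<1/2$.

**Theorem 3.** *Assume (A1)–(A3), and fix $\delta\in(0,1)$.*

- *(Validity). For every $\epsilon\in(0,1/100]$,*
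$$\limsup_{n\to\infty}\sup_{\mathcal H_0}\mathbb P(\phi_\alpha=1)\le\alpha.$$
- *(Power). If $\epsilon$ is small enough in terms of $\delta$ and $q$, and $(1-\delta)\rho_n>2b_n$, then*
$$\inf_{\mathcal H_1(\rho_n)}\mathbb P(\phi_\alpha=1)\ge\Pi_\alpha\big((1-\delta)\rho_n;v_n,b_n\big)-\delta-o(1).$$
- *(Optimality). Suppose that $s\le p^{\kappa+o(1)}$ with $0\le\kappa<1/2$, and $\rho_n=O(v_n+b_n)$. Every sequence of tests $\phi$, randomized or not, with asymptotic level $\alpha$ over $\mathcal H_0$ satisfies*
$$\inf_{\mathcal H_1(\rho_n)}\mathbb E\phi\le\Pi_\alpha\big((1+\delta)\rho_n;v_n,\varrho(\kappa)b_n\big)+o(1).$$

Since $\varrho(0)=1$, the two bounds match when $s=p^{o(1)}$. There are then two cases.

1. If $\rho_n/v_n\to\rho<\infty$ and $b_n/v_n\to b<\infty$, the best limiting worst-case power is exactly $\Pi_\alpha(\rho;1,b)$. For $b=0$, this is the classical chi-square power. For $\rho\le2b$, it equals $\alpha$.
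2. If $b_n\gg v_n$, the best power jumps from $\alpha$ to $1$ at $\rho_n=2b_n$. In particular, when $R_n+T_n\ll\min(1,L/\sqrt n)$, the threshold is $2s\log p/n$. This can be far below $n^{-1/2}$.

The test uses the sparsity bound $s$, and this dependence is intrinsic. The proof shows that every test valid over $\mathcal H_0$ is powerless at some laws with only $q+1$ active mediators and $\|\gamma\|_2$ close to $\varrho(\kappa)b_n$.

**Theorem 4.** *Assume only (A1) and (A2). Choose $K_1$, and then $K_2$, sufficiently large in terms of $c_0,C_0,\zeta,K$. Let $R_j=\|\Sigma^{-1/2}\beta_j\|_2$, where $\beta_j$ is the $j$th column of $\beta$.*

- *(Validity). If $\gamma=0$, then $\mathbb P(\tilde\phi_\alpha=1)\le\alpha+o(1)$.*
- *(Power). For each $\delta\in(0,1)$ there is a constant $C$ such that $\mathbb P(\tilde\phi_\alpha=1)\ge1-\delta-o(1)$ whenever, for some $j$,*
$$|\gamma_j|\ge C\Big\{(\sigma_E+\sigma_ZR_j)\sqrt{\frac{\log(2q)}n}+\sigma_Z(1+R_j)\frac{s\log p}n\Big\}.$$

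For fixed $q$ and $\kappa<1/2$, Theorem 3 shows that this rate is optimal.

When $L=o(\sqrt n)$, which includes the regime of [4], one may replace $K_2L/\sqrt n$ in (10) by $1$. The test then needs no knowledge of $s$. The same proof gives validity, and gives the power statement with $s\log p/n$ replaced by $n^{-1/2}$.

## 4 Concluding Remarks

We have determined the minimax power for the overall mediation effect when $s=p^{o(1)}$, across both the degenerate null and the transition at $s\log p\asymp\sqrt n$. At that transition, the condition $s=p^{o(1)}$ requires $p$ to grow faster than any power of $n$. Near the degenerate null, it also covers polynomial $p$ with slowly growing $s$.

For $s=p^\kappa$ with $0<\kappa<1/2$, we only locate the bias radius between $\varrho(\kappa)b_n$ and $b_n$. We do not know whether the exact power is attainable in polynomial time. Exact constants for growing $q$ and for non-Gaussian errors are also left open. Our results are asymptotic, and we have not studied finite-sample performance.

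## Appendix A Proofs for Proposition 1 and Theorems 2–4

We argue along an arbitrary sequence of admissible laws, which gives uniformity. Constants $C$ may depend on $c_0,C_0,\zeta$ and the tuning constants. Under (A3), they may also depend on $q$ and $\epsilon$. We use four known facts.

**(F1)** [22, Theorem 9.1.1]. If $D$ has $n$ independent isotropic subGaussian rows and $g$ is standard normal, then
$$\mathbb E\sup_{x\in\mathcal T}\big|\|Dx\|_2-\sqrt n\|x\|_2\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|g^\top x|.$$

**(F2)** [23]. If $x\in\mathbb R^n$ has independent centered entries with bounded subGaussian norms, $P$ is an orthogonal projection and $0<t\le n$, then $|x^\top Px-\mathbb Ex^\top Px|\le C\sqrt{nt}$ with probability at least $1-2e^{-t}$.

Conditioning on $A$ and polarizing, we get, for fixed $d,d'$ and with probability at least $1-4e^{-t}$,

$$|d^\top\tilde M^\top\tilde Md'-(n-q)d^\top\Sigma d'|\le C\sqrt{nt}\,\|d\|_\Sigma\|d'\|_\Sigma.\tag{12}$$

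**(F3)** The Gaussian Poincaré inequality [24]. If $g$ is standard normal and $f$ is locally Lipschitz, then $\mathrm{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$.

**(F4)** [25]. For $m\ge2$,
$$\tfrac12(\|x+y\|_m^2+\|x-y\|_m^2)\le\|x\|_m^2+(m-1)\|y\|_m^2.$$

### Proof of Proposition 1

Apply (F1) to the rows $(\Sigma_A^{-1/2}A_i,\Sigma^{-1/2}E_i)$. Let $\mathcal T$ consist of the unit vectors $(\Sigma_A^{1/2}x,\Sigma^{1/2}d)$, where $x\in\mathbb R^q$ and $d$ is in the stated cone or is a multiple of $\theta$. The right side of (F1) is $O(\sqrt{q+L})=o(\sqrt n)$. Taking $d=0$, and then using $n\|d\|_\Gamma^2=\min_x\|Ax+Ed\|_2^2$, proves part 1.

Let $\Delta=\hat\theta-\theta$, $\lambda=K\sqrt{\log p/n}$ and $\sigma_0=\|\tilde Z\|_2/\sqrt n$. Since $\mathbb E\|Z-\tilde Z\|_2^2=q\sigma_Z^2$, we have $\sigma_0=(1+o_P(1))\sigma_Z$. A conditional union bound gives $\|\tilde M^\top Z\|_\infty/n\le\lambda\sigma_0/2$ w.h.p. Convexity and optimality then give

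$$\sigma_0-\tfrac12\lambda\|\Delta\|_1\le\hat\sigma_Z\le\sigma_0+\lambda(\|\theta\|_1-\|\hat\theta\|_1).$$

Let $S=\{k:|\theta_k|>\sigma_Z\lambda_0\}$. By (A2), $|S|\le s$ and $\|\theta_{S^c}\|_1\le s\sigma_Z\lambda_0$. Hence

$$|\hat\sigma_Z-\sigma_0|\le\lambda\|\Delta\|_1,\qquad \|\Delta\|_1\le4\|\Delta_S\|_1+4s\sigma_Z\lambda_0.$$

The first-order condition gives

$$\|\Delta\|_\Gamma^2\le\lambda(\hat\sigma_Z+\sigma_0/2)\|\Delta\|_1\le\tfrac32\lambda\sigma_0\|\Delta\|_1+\lambda^2\|\Delta\|_1^2 .$$

Either $\|\Delta\|_1\le8s\sigma_Z\lambda_0$, or $\|\Delta\|_1\le8\sqrt s\|\Delta\|_2\le C\sqrt s\|\Delta\|_\Gamma$ by part 1. As $s\lambda^2\to0$, both cases yield $\|\Delta\|_1\le Cs\lambda\sigma_Z$ and $\|\Delta\|_\Gamma\le C\sigma_Z\sqrt{L/n}$. Part 2 follows, using part 1 with $d=\theta$. ∎

### Proof of Theorem 2

Rescale $Y$ so that $\sigma_Z=1$. By Proposition 1, for some deterministic $\delta_n\to0$, the event

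$$\mathcal E=\Big\{\max_{|S|\le2\bar s}\|\Gamma_{SS}-\Sigma_{SS}\|_2\le\delta_n\Big\}$$

holds w.h.p. By Lemma 2, so does $w(0)\le1+\epsilon/2$. We work on these events, which depend only on $\tilde M$. The definitions then give

$$\|X\|_*\le C\min\Big\{\frac{\|X\|_F}{\sqrt L},\frac{\|X\|_\infty}{\sqrt{\log p}}\Big\},\qquad \|\tilde M^\top U\|_*\le C\sqrt{\frac nL}\,\|U\|_F,\qquad N(X)\le\frac2\epsilon\|X\|_* .\tag{13}$$

The middle bound holds because $n^{-1}\tilde M\Gamma_S^-\tilde M^\top$ is an orthogonal projection. Note also that $\|X\|_*\le w(X)$.

**Step 1: size of the weights.** Write $\Sigma^{-1/2}\beta=O\mathsf R$, where $O$ has $q$ orthonormal columns and $\|\mathsf R\|_2=R$. Let $\eta=E\Sigma^{-1/2}O$. Then $E=\eta O^\top\Sigma^{1/2}+E'$, where $E'$ is independent of $(A,\eta)$ and has i.i.d. Gaussian rows with covariance at most $\Sigma$.

Let $\tilde\eta$ be the residual of $\eta$ on $A$, and put

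$$U^*=\tilde\eta(\tilde\eta^\top\tilde\eta)^{-1}\mathsf R,\qquad r_*=\|U^*\|_2,\qquad h_*^2=\|a\|_2^2+r_*^2.$$

Then $r_*=(1+o_P(1))R/\sqrt n$, and

$$B(U^*)=E'^\top(a-U^*)+\Sigma^{1/2}O\eta^\top a .$$

Since $a^\top U^*=0$, we have $\|a-U^*\|_2\le h_*$. Given $(A,\eta)$, the first term divided by $h_*$ is therefore centered Gaussian with covariance at most $I_q\otimes\Sigma$. The second term has Frobenius norm $O_P(\|a\|_2)$. Lemma 2 and (13) give $N(B(U^*))\le h_*$ w.h.p.

Evaluating (6) at $(U^*,0,0)$ bounds its minimum by $(1+q\epsilon)r_*^2$. At the minimizer, (13) then gives $\|U_2\|_F+N(Q)\le Cs^{-1/4}r_*$. Consequently, w.h.p.,

$$\|\hat U\|_2^2\le(1+q\epsilon+o(1))r_*^2,\qquad \hat h^2\le(1+q\epsilon+o(1))h_*^2.\tag{14}$$

**Step 2: stability of the weights.** Let $W_1=a^\top E\theta$ and

$$\beta^\circ=\hat\beta-\Sigma\theta W_1^\top/\sigma_E^2,\qquad \mathcal F=\sigma(A,\tilde M,\beta^\circ).$$

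If $\theta=0$, set $\beta^\circ=\hat\beta$; the bounds of this step are then trivial. By Gaussianity, $W_1$ and $Z$ are independent given $\mathcal F$, with laws $N(0,\sigma_E^2a^\top a)$ and $N(0,I_n)$.

Let $U^\circ,B^\circ,h^\circ,X^\circ$ be computed from (6) with $\beta^\circ$ in place of $\hat\beta$. They are $\mathcal F$-measurable. Write $\hat\beta-\beta^\circ=\tilde M^\top D_1+D_2$, where

$$D_1=\frac{\tilde M\theta W_1^\top}{n\sigma_E^2},\qquad D_2=\frac{(\Sigma-\Gamma)\theta W_1^\top}{\sigma_E^2}.$$

Then $\|D_1\|_F=O_P(\|a\|_2/\sqrt n)$. By (12), $\|D_2\|_m\le C\|D_2\|_\infty=O_P(\|a\|_2\sqrt{\log p/n})$.

Let $J$ be the average of the minimum values of (6) at $\hat\beta$ and $\beta^\circ$. Let $J_0$ be the minimum value at their midpoint. Adding $\pm D_1/2$ to $U_2$ and $\pm D_2/2$ to $Q$ in the midpoint solution gives candidates for the two endpoint problems, with the first two terms of (6) unchanged. By (F4),

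$$J-J_0\le\tfrac14\sqrt s\,(\|D_1\|_F^2+\|D_2\|_m^2).$$

Conversely, average the two endpoint solutions. Strong convexity in $(U_1,U_2)$ gives $J-J_0\ge(\epsilon/8)\|\hat U-U^\circ\|_F^2$. Since $\sqrt s\log p=o(L)$,

$$\|\hat U-U^\circ\|_F=o_P(\|a\|_2\sqrt{L/n}).\tag{15}$$

Also $\|\hat\beta-\beta^\circ\|_F=O_P(\|a\|_2)$. Thus (13) gives $\|\hat B-B^\circ\|_*=o_P(\|a\|_2)$, and hence

$$\hat h/h^\circ=1+o_P(1),\qquad \|\hat X-X^\circ\|_*=o_P(1).\tag{16}$$

**Step 3: radius of the bias.** Let $S_0$ be the support of $\theta$, and put

$$\vartheta=\sqrt n\,\theta,\qquad G=n^{-1/2}\tilde M^\top Z,\qquad \hat\Xi=(G,\hat\sigma_Z\hat X).$$

Then $\mathcal Y=\hat\Xi+(\Gamma\vartheta,0)$. Given $(A,M)$, we have $G\sim N(0,\Gamma)$ and $w(\hat X)\le1+\epsilon$. By (F3) and (13), $\|(G,\hat X)\|_*=w(\hat X)+O_P(L^{-1/2})$. So, w.h.p.,

$$\|\hat\Xi\|_*^2\le1+3\epsilon,\qquad 1+7\epsilon\le\hat\lambda/(2\log p)\le1+9\epsilon.\tag{17}$$

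None of the events in this step depends on $\tau$. Let $S=\hat S_\tau$, and write $F_S(\mathcal Y)-F_{S_0}(\mathcal Y)=F^+-F^-$, where

$$F^+=(F_{S\cup S_0}-F_{S_0})(\mathcal Y)\succeq0,\qquad F^-=(F_{S\cup S_0}-F_S)(\mathcal Y)\succeq0.$$

Since $\Gamma_{S''}^-\Gamma\vartheta=\vartheta$ whenever $S''\supset S_0$, the matrix $F^+$ is unchanged if $\mathcal Y$ is replaced by $\hat\Xi$. We compare $S$ with three competitors in (8).

*Comparison with $S_0$.* This gives

$$\hat\lambda(|S|-s)\le\operatorname{tr}_\tau F^+\le2(1+5\epsilon)(|S|+\epsilon^4s)\log p.$$

By (17), $|S|\le s/\epsilon$ and $\operatorname{tr}F^+\le3L/\epsilon$.

*Comparison with $S\cup S_0$.* This set now has size at most $\bar s$, so $\operatorname{tr}_\tau F^-\le\hat\lambda s$. By (7),

$$\|\psi(F^-)\|_2\le\tfrac12\operatorname{tr}F^-\le(1+11\epsilon)L.\tag{18}$$

*Comparison with a subset of $S$.* Let $H_S=\Gamma_S^-\Gamma$, the $\Gamma$-orthogonal projection onto vectors supported on $S$. Let $d^0$ be the restriction of $\vartheta$ to $S_0\setminus S$, and put $r=(I-H_S)\vartheta=(I-H_S)d^0$. Then

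$$\|r\|_\Gamma^2=(F_{S\cup S_0}-F_S)(\Gamma\vartheta)\le2F^-_{00}+2(F_{S\cup S_0}-F_S)(G)\le CL.$$

Because $r$ agrees with $d^0$ off $S$, it follows that $\|d^0\|_2\le\|r\|_2\le C\sqrt L$.

Fix a small $\delta>0$. Lemma 1 supplies $d\in\mathcal D(d^0)$ such that $d-d^0$ is supported on $S$ and $\|d-r\|_2\le C\delta\sqrt L$. Set

$$S'=S\cap(S_0\cup\operatorname{supp}d),\qquad k=|S\setminus S'|.$$

The vector $\vartheta-d$ is supported on $S'$ and lies within $C\delta\sqrt L$ of $H_S\vartheta$. Hence $(F_S-F_{S'})(\Gamma\vartheta)\le C\delta^2L$. Comparing $S$ with $S'$ gives

$$\hat\lambda k\le\Big\{\sqrt{2(1+5\epsilon)(k+\epsilon^4s)\log p}+C\delta\sqrt L\Big\}^2\le2(1+6\epsilon)(k+\epsilon^4s)\log p,$$

provided $\delta$ is small in terms of $\epsilon$. Thus $k\le2\epsilon^3s$.

There are at most $2^s$ possibilities for $d^0$. The set $S'\cup S_0=S_0\cup\operatorname{supp}d$ therefore belongs to a deterministic family of at most $e^{C_\delta s}$ sets, each of size at most $2\bar s$. For each such set $S''$, the variable $F_{S''}(G)$ is conditionally $\chi^2_{|S''|}$. A union bound gives $F_{S'\cup S_0}(G)=O_P(s)=o_P(L)$. With (17), w.h.p.,

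$$F^+_{00}\le F_{S'\cup S_0}(G)+2(1+3\epsilon)(k+\epsilon^4s)\log p\le8\epsilon^3L.$$

The first inequality in (7) now gives $\|\psi(F^+)\|_2\le5\epsilon L$. Together with (18), w.h.p. for all $\tau$,

$$\big\|\psi\big(F_{\hat S_\tau}(\mathcal Y)-F_{S_0}(\mathcal Y)\big)\big\|_2\le(1+16\epsilon)L.\tag{19}$$

**Step 4: concentration of the bias given $\mathcal F$.** For $\Xi\in\mathbb R^{p\times(q+1)}$ and $0\le\lambda\le3\log p$, define

$$\Psi_\tau(\Xi,\lambda)=\max_{|S|\le\bar s}\Big\{\operatorname{tr}_\tau\big[(F_S-F_{S_0})(\Xi+(\Gamma\vartheta,0))\big]-\lambda|S|\Big\}.$$

Let $f(\Xi,\lambda)$ be the average of $\frac12\nabla_\tau\Psi_\tau(\Xi,\lambda)$ over the cube. Since $\Psi_\tau$ is a maximum of finitely many affine functions of $\tau$, the vector $f(\hat\Xi,\hat\lambda)$ is the average of the vectors in (19).

For each $S$, the expression being maximized is $\operatorname{tr}_\tau F^+-\operatorname{tr}_\tau F^--\lambda|S|$. Both $(\operatorname{tr}_\tau F^\pm)^{1/2}$ are $C\sqrt L$-Lipschitz functions of $\Xi$ for the norm $\|\cdot\|_*$. At a maximizer, comparison with $S_0$ gives

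$$\operatorname{tr}_\tau F^-\le\operatorname{tr}_\tau F^++\lambda s\le CL(1+\|\Xi\|_*^2).$$

Evaluating each of two problems at the maximizer of the other therefore gives

$$|\Psi_\tau(\Xi,\lambda)-\Psi_\tau(\Xi',\lambda')|\le CL(1+\|\Xi\|_*+\|\Xi'\|_*)\|\Xi-\Xi'\|_*+Cs|\lambda-\lambda'|.\tag{20}$$

Each coordinate of $f$ is $q/(4\epsilon)$ times the difference between the averages of $\Psi_\tau$ over two opposite faces of the cube. Hence (20) also holds for $f$.

Put $\Xi^\circ=(G,X^\circ)$ and $\lambda^\circ=2(1+8\epsilon)\log p$. By (16) and (20),

$$f(\hat\Xi,\hat\lambda)=f(\Xi^\circ,\lambda^\circ)+o_P(L).$$

By (13) and (20), the gradient of $f(\Xi^\circ,\lambda^\circ)$ in $Z$ has norm at most $C\sqrt L(1+\|\Xi^\circ\|_*)$. Also $\mathbb E(\|\Xi^\circ\|_*^2\mid\mathcal F)\le w(X^\circ)^2+C/L\le C$. By (F3), each coordinate of $f(\Xi^\circ,\lambda^\circ)$ has conditional variance at most $CL$. Thus

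$$f(\hat\Xi,\hat\lambda)=\bar f+o_P(L),\qquad \bar f=\mathbb E\{f(\Xi^\circ,\lambda^\circ)\mid\mathcal F\}.\tag{21}$$

**Step 5: conclusion.** The definition of $\bar\theta$ gives

$$\hat B^\top(\bar\theta-\theta)=\frac{\hat h}{\sqrt n}\Big\{\frac{f(\hat\Xi,\hat\lambda)}{\hat\sigma_Z}+\hat X^\top\Gamma_{S_0}^-G\Big\}.$$

By (7), $\hat X^\top\Gamma_{S_0}^-G=O_P(\sqrt{sL})=o_P(L)$. Define

$$W=W_1+U^{\circ\top}Z,\qquad V^\circ=\sigma_E^2a^\top a+U^{\circ\top}U^\circ,\qquad b^\circ=(1+20\epsilon)h^\circ L/\sqrt n.$$

Let $\mu=h^\circ\bar f/\sqrt n$ if this vector has norm at most $b^\circ$, and let $\mu=0$ otherwise. The first case holds w.h.p., by (19) and (21).

Since $b^\circ\ge\|a\|_2L/\sqrt n$, (15) gives $(\hat U-U^\circ)^\top Z=o_P(b^\circ)$. The expansion now follows from (4) and (16).

Proposition 1 and (15) show that $|\hat\sigma_E-\sigma_E|\,\|a\|_2$ and $\|\hat\sigma_Z\hat U-U^\circ\|_2$ are both $o_P(v^\circ+b^\circ)$. With (16), this proves the claims about $\hat V$ and $\hat b$. Finally, (11) follows from (14)–(16) and $n\|a\|_2^2=\nu+o_P(1)$. ∎

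### Proof of Theorem 3

**Validity.** We use Theorem 2 and the inequality $\|P^{1/2}-P'^{1/2}\|_2\le\|P-P'\|_2^{1/2}$ for positive semidefinite matrices. The vector inside the test equals

$$\gamma+\mu+v^\circ\xi+o_P(v^\circ+b^\circ),$$

where $\xi$ is standard normal given $\mathcal F$.

The function $c_\alpha$ is homogeneous, and it is continuous and positive on $\{v,b\ge0:v+b=1\}$. So $c^\circ=c_\alpha(v^\circ,b^\circ)\asymp v^\circ+b^\circ$, and $c_\alpha(\hat v,\hat b)/c^\circ=1+o_P(1)$. With $t=1+2\epsilon$, w.h.p.,

$$\mathbb I\{\|\gamma+\mu+v^\circ\xi\|_2>tc^\circ\}\le\phi_\alpha\le\mathbb I\{\|\gamma+\mu+v^\circ\xi\|_2>c^\circ\}.$$

If $\gamma=0$, the right side has conditional expectation at most $\alpha$, because $\|\mu\|_2\le b^\circ$.

**Power.** Let $t'=(1+q\epsilon)(1+20\epsilon)$. On $\mathcal H_1(\rho_n)$, (11) gives $v^\circ\le t'v_n$ and $b^\circ\le t'b_n$ w.h.p. Choose $\epsilon$ so that $tt'\le(1-\delta)^{-1}$ and $2q\epsilon\le\delta$. Then

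$$\|\gamma+\mu\|_2/t\ge\rho_n/t-b^\circ>b^\circ.$$

The laws of $\xi/t$ and $\xi$ are within total variation $1-t^{-q}\le2q\epsilon$. Hence the left indicator above has conditional expectation at least

$$\Pi_\alpha(\rho_n/t;v^\circ,b^\circ)-\delta\ge\Pi_\alpha\big(\rho_n/(tt');v_n,b_n\big)-\delta\ge\Pi_\alpha\big((1-\delta)\rho_n;v_n,b_n\big)-\delta,$$

by Lemma 4. If $v^\circ=0$, the indicator equals one and the bound is immediate.

**Optimality.** Choose $\varsigma\in(0,1)$ with $\varsigma^{-2}\le1+\delta$. Put

$$R'=\varsigma R_n,\qquad T'=\varsigma T_n,\qquad \bar v=\varsigma^2v_n,\qquad \bar b=\varsigma^2\varrho(\kappa)b_n.$$

Fix any admissible exposure law with $\Sigma_A=I_q$.

*A parametric submodel.* For a single observation, let $E$ and $Z$ be standard normal. Write $M_I,E_I$ for the first $q$ coordinates. For $x\in\mathbb R^q$, set

$$M_I=R'A+E_I,\qquad M_{q+1}=T'x^\top A+E_{q+1},\qquad Y=R'x^\top E_I+T'M_{q+1}+Z,$$

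and $M_k=E_k$ for $k>q+1$. This is an LSEM with $\theta=(R'x,T',0)$ and $\gamma=(R'^2+T'^2)x$. Denote the law of the sample by $P_\gamma$.

We only use $\|\gamma\|_2=O(v_n+b_n)$. In that range,

$$(R'+T')\|x\|_2\le C\Big\{\frac1{\sqrt n}+\frac Ln+\frac{L/n}{R_n+T_n}\Big\}=o(\sqrt{L/n}).\tag{22}$$

The sample values of $(A,E_I)$ are observed, and their law does not depend on $x$. Given them, $M_{q+1}$ and $Y-T'M_{q+1}$ form a Gaussian linear model in $x$, with information

$$T'^2A^\top A+R'^2E_I^\top E_I=n(R'^2+T'^2)(I_q+o_P(1)).$$

Its sufficient statistic is Gaussian with mean $\gamma$, and w.h.p. its covariance is at least $\bar v^2I_q$. Consequently, up to $o(1)$ in total variation, $P_\gamma$ can be simulated from one draw of $N(\gamma,\bar v^2I_q)$ without knowing $\gamma$.

*Hidden mediators.* Let $e\in\mathbb R^q$ be a unit vector and let $\omega=(1+R'^2)^{1/2}$. The variable

$$V=e^\top(A-R'E_I)/\omega=\omega e^\top A-R'e^\top M_I/\omega$$

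has variance one. Take $S\subset\{q+2,\dots,p\}$ with $|S|=s-q-1$. Replace $M_k$ by $E_k+c(V+Z)$ for $k\in S$, leaving all other observed variables unchanged. With $\chi=|S|c^2$, Gaussian conditioning gives

$$Z\mid A,M\sim N\Big(\frac{c\sum_{k\in S}M_k-\chi V}{1+\chi},\ \frac1{1+\chi}\Big).$$

The new law is therefore an LSEM with independent Gaussian errors, $\sigma_Z\le1$, and

$$\beta'=\beta+\frac c\omega\mathbf 1_Se^\top,\qquad \theta'=\theta+\frac{c\mathbf 1_S+\chi R'(e,0)/\omega}{1+\chi},\qquad \gamma'=\gamma+\frac{\chi\omega}{1+\chi}\,e.$$

Choose $c>0$ so that $\gamma'=\gamma+\bar be$. Since $\omega\ge\varsigma(1+R_n^2)^{1/2}$,

$$nc^2\le(\varsigma+o(1))\varrho(\kappa)\log p,\qquad \chi=O(L/n).$$

The vector $\theta'$ is $s$-sparse. The new mediator error is $E+c\mathbf 1_S(Z-R'e^\top E_I/\omega)$, whose covariance is within $O(\sqrt\chi)$ of $I_p$ in spectral norm. Also $\|\beta'-\beta\|_2+\|\theta'-\theta\|_2=O(\sqrt\chi)$. By (22), for large $n$ the new law satisfies (A1)–(A3), $R\le R_n$ and $\sigma_E\le T_n$.

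Now take $s-q-1$ disjoint blocks of indices above $q+1$, of equal size at least $p/(2s)$. Draw $S$ by choosing one index uniformly from each block, independently.

Condition on the sample values of $(A,M_I,M_{q+1},Y)$, whose law is unchanged. They determine the sample vector $V+Z\in\mathbb R^n$. The remaining columns of $M$ are standard normal, except that those in $S$ are shifted by $c(V+Z)$. By Chebyshev's inequality, w.h.p. and uniformly in $(\gamma,e)$,

$$c^2\|V+Z\|_2^2\le(1+\varsigma)\varrho(\kappa)\log p.$$

Apply Lemma 3 to the projections of these columns on the direction of $V+Z$. It shows that the mixture over $S$ is within $o(1)$ of $P_\gamma$ in total variation.

*Reduction.* Take $e$ uniform on the unit sphere. The choice $\gamma=-\bar be$ gives a mixture of laws in $\mathcal H_0$. The choice $\gamma=\max(\rho_n-\bar b,\bar b)e$ gives a mixture of laws in $\mathcal H_1(\rho_n)$.

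Thus $\phi$ yields a test for the problem in Lemma 4, with parameters $(\rho_n,\bar v,\bar b)$. Its level is at most $\alpha+o(1)$, and its power is at least $\inf_{\mathcal H_1(\rho_n)}\mathbb E\phi-o(1)$. Multiplying this test by $1-o(1)$ reduces its level to $\alpha$. Hence

$$\inf_{\mathcal H_1(\rho_n)}\mathbb E\phi\le\Pi_\alpha(\rho_n;\bar v,\bar b)+o(1)=\Pi_\alpha\big(\varsigma^{-2}\rho_n;v_n,\varrho(\kappa)b_n\big)+o(1).$$

The claim follows because $\varsigma^{-2}\le1+\delta$. ∎

### Proof of Theorem 4

Take $u_j^*=\tilde M\Sigma^{-1}\beta_j/(n-q)$ and $r_j^*=2R_j/\sqrt n$. Apply (12) and subGaussian tail bounds conditionally on $A$. W.h.p., for all $j$,

$$\|u_j^*\|_2\le r_j^*,\qquad \|u_j^*\|_\infty\le CR_j\sqrt{\log n}/n,$$

$$\|\hat\beta_j-\tilde M^\top u_j^*\|_\infty\le\|E^\top a_j\|_\infty+\|\beta_j-\tilde M^\top u_j^*\|_\infty\le C\sqrt{\log p}\,(\|a_j\|_2+r_j^*).$$

So $(u_j^*,r_j^*)$ is feasible in (9), and $\hat r_j\le2R_j/\sqrt n$.

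A subGaussian variable $x$ of variance one satisfies $\log\mathbb Ee^{tx}\le t^2/2+C|t|^3$ for $|t|\le1$. For independent such variables, $\|u\|_2\le1$ and $z\|u\|_\infty\le1$, Chernoff's bound gives

$$\mathbb P\Big(\Big|\sum_iu_ix_i\Big|>z\Big)\le2\exp\big(-z^2/2+Cz^3\|u\|_\infty\big).$$

Let $z=\sqrt{2\log(4q/\delta)}$. W.h.p., $\|a_j\|_2\asymp n^{-1/2}$ and

$$\|a_j\|_\infty\le C\max_i\|A_i\|_2/n\le C\sqrt{q+\log n}/n.$$

The cubic term is therefore $o(1)$ for $u=a_j/\|a_j\|_2$. By (9), it is also $o(1)$ for $u=\hat u_j/\hat r_j$, taken to be zero if $\hat r_j=0$.

Apply the bound to $a_j^\top E\theta$ given $A$, and to $\hat u_j^\top Z$ given $(A,M)$. Bound the last term of (4) using (9) and Proposition 1. With probability at least $1-\delta-o(1)$, for all $j$,

$$|\tilde\gamma_j-\gamma_j|\le z(\sigma_E\|a_j\|_2+\sigma_Z\hat r_j)+C\sigma_Z(\|a_j\|_2+\hat r_j)L/\sqrt n.\tag{23}$$

W.h.p., $\sigma_Z\le1.1\hat\sigma_Z$ and $\sigma_E\le1.1\hat\sigma_E+C\sigma_Z\sqrt{L/n}$. Also $z\le C\sqrt L$ for large $n$. With $\delta=\alpha$ and $K_2$ large, the right side of (23) is thus below the threshold in (10). This proves validity.

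Since $\hat r_j\le2R_j/\sqrt n$, both that threshold and the right side of (23) are at most a constant times the rate in the theorem. This proves the power statement. ∎

## Appendix B Lemmas

Lemmas 1 and 2 assume (A1)–(A3), with $\mathcal E$ and $H_S$ as in the proof of Theorem 2. The first shows that the residuals of a fixed vector, over all sparse models, can be approximated by $e^{O(s)}$ vectors. There is no factor $\log p$ in the exponent.

**Lemma 1.** *Fix $\delta\in(0,1)$. For each $d^0\in\mathbb R^p$, there is a nonrandom set $\mathcal D(d^0)$ of at most $e^{C_\delta s}$ vectors with the following property. On $\mathcal E$, for large $n$ and every $S$ with $|S\cup\operatorname{supp}d^0|\le2\bar s$, some $d\in\mathcal D(d^0)$ satisfies*

$$\operatorname{supp}(d-d^0)\subset S,\qquad \|d-(I-H_S)d^0\|_2\le C\delta\|d^0\|_2 .$$

*Here $C$ does not depend on $\delta$.*

**Proof.** By scaling, assume $\|d^0\|_2=1$. Given $d^t$, let

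$$I_t=\{k:|(\Sigma d^t)_k|>\delta/\sqrt{2\bar s}\}.$$

Choose any $J_t\subset I_t$, and set $d^{t+1}=d^t-C_0^{-1}(\Sigma d^t)_{J_t}$, where the restricted vector is padded with zeros. Since $\Sigma\preceq C_0I$,

$$\|d^{t+1}\|_\Sigma^2\le\|d^t\|_\Sigma^2-C_0^{-1}\|(\Sigma d^t)_{J_t}\|_2^2.\tag{24}$$

Thus $\|\Sigma d^t\|_2\le C_0$ and $|I_t|\le2\bar sC_0^2/\delta^2$. Let $\mathcal D(d^0)$ contain all vectors reachable in at most $\lceil C_0^2/\delta^2\rceil$ steps. Each vector has at most $2^{2\bar sC_0^2/\delta^2}$ successors, so $|\mathcal D(d^0)|\le e^{C_\delta s}$.

Given $S$, follow the path $J_t=I_t\cap S$. By (24), some $d=d^t\in\mathcal D(d^0)$ on this path has $\|(\Sigma d)_{J_t}\|_2\le\delta$. Then $\|(\Sigma d)_S\|_2\le2\delta$, and on $\mathcal E$ we get $\|(\Gamma d)_S\|_2\le C\delta$.

As $d-d^0$ is supported on $S$, we have $d-(I-H_S)d^0=H_Sd=\Gamma_S^-\Gamma d$. This vector has norm at most $C\delta$. ∎

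**Lemma 2.** *Let $X\in\mathbb R^{p\times q}$ be random, possibly dependent on $\tilde M$. Suppose that $\mathbb E\exp\{\operatorname{tr}(D^\top X)\}\le\exp\{\operatorname{tr}(D^\top\Sigma D)/2\}$ for every nonrandom $D$. Then $w(0)\le w(X)\le1+o_P(1)$.*

**Proof.** The first inequality is immediate from (5). For the second, draw $G\sim N(0,\Gamma)$ given $(\tilde M,X)$, and let $\Xi=(G,X)$. By (F3) and the middle bound in (13), $\|\Xi\|_*=w(X)+O_P(L^{-1/2})$. It therefore suffices to bound $\|\Xi\|_*$ on $\mathcal E$.

Take $S'\subset S$ with $|S|\le2\bar s$ and $|S\setminus S'|=k$. Unless it is zero,

$$[\operatorname{tr}(F_S-F_{S'})(\Xi)]^{1/2}=\operatorname{tr}(D^\top\Xi),$$

where $D$ is proportional to $(\Gamma_S^--\Gamma_{S'}^-)\Xi$ and $\operatorname{tr}(D^\top\Gamma D)=1$. Each column of $D$ equals $(I-H_{S'})d^0$, where $d^0$ is its restriction to $S\setminus S'$ and $\|d^0\|_2\le C$.

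Replace each $d^0$ by a point of a fixed $\delta$-net of the ball of radius $C$ in $\mathbb R^{S\setminus S'}$, and apply Lemma 1 with $S'$. This gives a matrix $D'$, with rows supported on $S$, such that $\|D-D'\|_F\le C\delta$. It belongs to a nonrandom set $\mathcal N_k$ with $|\mathcal N_k|\le p^ke^{C_\delta s}$. We keep only those members of $\mathcal N_k$ with at most $2\bar s$ nonzero rows and $\operatorname{tr}(D'^\top\Sigma D')\le1+C\delta$.

Integrating first over $G$ gives, for each $D'\in\mathcal N_k$,

$$\mathbb E\big[\mathbb I_{\mathcal E}\exp\{t\operatorname{tr}(D'^\top\Xi)\}\big]\le\exp\{(1+C\delta)t^2/2\}.$$

Hence, on $\mathcal E$, for all $k$ and all $D'\in\mathcal N_k$,

$$\operatorname{tr}(D'^\top\Xi)\le\{2(1+C\delta)(k+\epsilon^4s)\log p\}^{1/2},$$

except with probability at most $2\bar se^{C_\delta s}p^{-\epsilon^4s}=o(1)$.

Finally, $|\operatorname{tr}\{(D-D')^\top\Xi\}|\le C\delta\sqrt s\,\|\Xi\|_\infty\le C\delta\sqrt L$ w.h.p. Therefore $\|\Xi\|_*\le1+C\delta$ w.h.p., with $C$ independent of $\delta$. ∎

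The next lemma is the undetectability half of the boundary in [18, 19], for a block prior.

**Lemma 3.** *Let $s\le p^{\kappa+o(1)}$ with $0\le\kappa<1/2$, and let $0<r<\varrho(\kappa)$. Consider at most $s$ blocks, each consisting of $\ell\ge p/(2s)$ standard normal variables, all independent. Independently in each block, add $x$ to one uniformly chosen variable. The joint law changes by $o(1)$ in total variation, uniformly over $0\le x\le\sqrt{2r\log p}$.*

**Proof.** The likelihood ratio of one block is $\Lambda=\ell^{-1}\sum_je^{xg_j-x^2/2}$. Let $\Lambda'$ retain the terms with $g_j\le t=\sqrt{2\log p}$. With $\Phi$ the standard normal distribution function,

$$\mathbb E(\sqrt\Lambda-1)^2\le2\mathbb E(\Lambda-\Lambda')+2\mathbb E(\Lambda'-1)^2\le4\Phi(x-t)+2\ell^{-1}e^{x^2}\Phi(t-2x).$$

Squared Hellinger distance is subadditive over independent blocks. The total is therefore at most

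$$p^{\kappa-(1-\sqrt r)^2+o(1)}+p^{2\kappa-1+2r-(2\sqrt r-1)_+^2+o(1)}.$$

Both exponents increase with $r\in[0,1]$, which gives the uniformity in $x$.

The first exponent is negative because $r<\varrho(\kappa)\le(1-\sqrt\kappa)^2$. For $r>1/4$, the second is twice the first. For $r\le1/4$, the second equals $2(\kappa+r)-1$, which is negative because $r<1/2-\kappa$ in that case. ∎

**Lemma 4.** *Let $v>0$, and observe $N(\gamma,v^2I_q)$ with $\gamma$ uniform on a sphere centered at zero. The largest power of a level-$\alpha$ test of radius $b$ against radius $\max(\rho-b,b)$ is $\Pi_\alpha(\rho;v,b)$. This function is nondecreasing in $\rho$, nonincreasing in $v$ and $b$, and invariant under a common rescaling of its arguments.*

**Proof.** The norm of the observation is sufficient. The noncentral chi-square family has monotone likelihood ratio in its noncentrality parameter [26, Chapter 7]. The Neyman–Pearson lemma therefore gives the first claim.

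Increasing $v$ amounts to adding independent noise, which cannot raise the best power. Increasing $b$ within $[0,\rho/2]$ raises the critical value and lowers the alternative radius. Beyond that range, the power equals $\alpha$. The remaining claims are immediate. ∎

## References

[1] Baron, R.M., Kenny, D.A.: The moderator–mediator variable distinction in social psychological research. *J. Pers. Soc. Psychol.* 51 (1986).

[2] Zhou, R.R., Wang, L., Zhao, S.D.: Estimation and inference for the indirect effect in high-dimensional linear mediation models. *Biometrika* 107 (2020).

[3] Guo, X., Li, R., Liu, J., Zeng, M.: Statistical inference for linear mediation models with high-dimensional mediators and application to studying stock reaction to COVID-19 pandemic. *J. Econometrics* 235 (2023).

[4] Lin, Y., Guo, Z., Sun, B., Lin, Z.: Testing high-dimensional mediation effect with arbitrary exposure–mediator coefficients. arXiv:2310.05539.

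[5] Bo, S., Ghassami, A., Mukherjee, D.: Debiased causal mediation analysis in ultra-high-dimensional settings in the presence of interaction effects. arXiv:2412.08827.

[6] Lahiry, S., Mukherjee, R., Sur, P.: Inference in high-dimensional linear mediation models. arXiv:2611.25864.

[7] Cai, T.T., Guo, Z.: Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45 (2017).

[8] Javanmard, A., Montanari, A.: Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46 (2018).

[9] Guo, Z., Wang, W., Cai, T.T., Li, H.: Optimal estimation of genetic relatedness in high-dimensional linear models. *J. Amer. Statist. Assoc.* 114 (2019).

[10] Xie, J., Huang, D.: Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

[11] Donoho, D.L.: Statistical estimation and optimal recovery. *Ann. Statist.* 22 (1994).

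[12] Armstrong, T.B., Kolesár, M., Kwon, S.: Bias-aware inference in regularized regression models. arXiv:2012.14823.

[13] Javanmard, A., Montanari, A.: Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15 (2014).

[14] Athey, S., Imbens, G.W., Wager, S.: Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80 (2018).

[15] Belloni, A., Chernozhukov, V., Hansen, C.: Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81 (2014).

[16] Foster, D.P., George, E.I.: The risk inflation criterion for multiple regression. *Ann. Statist.* 22 (1994).

[17] Ren, Z., Sun, T., Zhang, C.-H., Zhou, H.H.: Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43 (2015).

[18] Ingster, Y.I.: Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6 (1997).

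[19] Donoho, D., Jin, J.: Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32 (2004).

[20] Belloni, A., Chernozhukov, V., Wang, L.: Square-root lasso: pivotal recovery of sparse signals via conic programming. *Biometrika* 98 (2011).

[21] Sun, T., Zhang, C.-H.: Scaled sparse linear regression. *Biometrika* 99 (2012).

[22] Vershynin, R.: *High-Dimensional Probability*. Cambridge University Press (2018).

[23] Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18 (2013).

[24] Boucheron, S., Lugosi, G., Massart, P.: *Concentration Inequalities*. Oxford University Press (2013).

[25] Ball, K., Carlen, E.A., Lieb, E.H.: Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115 (1994).

[26] Lehmann, E.L., Romano, J.P.: *Testing Statistical Hypotheses*, 3rd edn. Springer (2005).
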